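# The Volume of the Poset Convex Subset Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C_P$ be the convex hull of the characteristic vectors of the convex subsets of a poset $P$ with $n\ge 2$ elements. Queyranne and Wolsey determined its facets. We prove that $n!\operatorname{vol}(C_P)$ is the number of *123-avoiding permutations* of $P$, that is, orderings of its elements in which no three-element chain appears in increasing order. The proof turns their separation algorithm into a change of variables. Computing this number is #P-complete under Turing reductions, but the identity yields a fully polynomial randomized approximation scheme. We then give a formula for the Ehrhart $h^*$-polynomial of $C_P$. Its $\gamma$-coefficients are nonnegative, and none of them increases when relations are added to $P$. Finally, this polynomial is the $h$-polynomial of a flag simple polytope of dimension $n-1$ with one facet for each nonempty proper convex subset. That polytope is the associahedron when $P$ is a chain, and the permutohedron when $P$ is an antichain.

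**Keywords:** partial order, convex subsets, volume, pattern avoidance, Ehrhart polynomial, $\gamma$-positivity, associahedron

**AMS Mathematics Subject Classification:** 06A07, 05A05, 52B20, 90C57

## 1 Introduction

The starting point of this paper is the following question.

**Volume:** For a finite poset $P=(V,\le_P)$, find the volume of the convex hull $C_P$ of the characteristic vectors of its convex subsets.

Here $S\subseteq V$ is *convex* if $u\le_P v\le_P w$ and $u,w\in S$ force $v\in S$, and $\chi^S$ denotes its characteristic vector. We write $n=|V|\ge1$. Motivated by project scheduling and line balancing, Queyranne and Wolsey [17] described $C_P$ by linear inequalities and gave a linear time separation algorithm based on Dynamic Programming (DP). Convex subsets have also been studied enumeratively, sometimes under the name of interval-closed sets; see [11] and its references.

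For *filters* (up-closed sets), the corresponding question has a classical answer: by Stanley [20], the order polytope has volume $1/n!$ times the number of linear extensions. For convex subsets two cases are known. If $P$ has no three-element chain, then $C_P$ is the unit cube. If $P$ is a chain, then $n!\operatorname{vol}(C_P)$ is a Catalan number [2, 10]. The closest general result is due to Chappell, Friedl and Sanyal [5], who computed the volume of the Minkowski difference of two order polytopes. The polytope $C_P$ is the part of such a difference that lies in the nonnegative orthant, and their formula does not give the volume of this part. We know of no earlier formula for general $P$.

Our main result (Theorem 3) is that
$$n!\operatorname{vol}(C_P)=a(P),$$
where $a(P)$ is the number of orderings of $V$ in which no chain $u<_Pv<_Pw$ appears in the order $u,v,w$. These are the 123-avoiding permutations of $P$, introduced by Hopkins and Weiler [12] in a purely combinatorial setting. Linear extensions are the 21-avoiding permutations, so the identity is the analogue of Stanley's for the next pattern length. It leads to three further problems.

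The first is to refine the volume to a count of integer points. Let $L_P(k)=|kC_P\cap\mathbb Z^V|$, and define the polynomial $h_P^*$ by
$$\sum_{k\ge0}L_P(k)\,t^k=\frac{h^*_P(t)}{(1-t)^{n+1}}.$$

**Counting Problem:** Express $h^*_P$ in terms of the permutations counted by $a(P)$.

Our solution has the form $h_P^*(t)=\sum_j\gamma_j(P)\,t^j(1+t)^{n-1-2j}$ with explicit $\gamma_j(P)\ge0$. This property, *$\gamma$-positivity*, implies that the coefficients of $h^*_P$ are symmetric and unimodal.

Adding precedence constraints shrinks $C_P$, and hence its volume. The $\gamma_j$ are signed combinations of the counts $L_P(k)$, so their behavior is less clear.

**Comparison Problem:** Determine how $\gamma_j(P)$ changes when relations are added to $P$.

For a chain and an antichain, $h^*_P$ is the $h$-polynomial of the associahedron and of the permutohedron, respectively. A simple polytope is *flag*, as these two are, if any pairwise intersecting facets have a common point.

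**Realization Problem:** For every $P$, construct a flag simple polytope with $h$-polynomial $h^*_P$.

Graph associahedra give one known interpolation between these two polytopes, and their $\gamma$-vectors lie between the two extremes [4, 16]. Ours is indexed by posets and has all nonempty proper convex subsets as facets. It differs from Galashin's poset associahedron [9], which has dimension $n-2$ and uses only connected convex subsets.

Section 2 dissects $C_P$ into $a(P)$ unimodular simplices, and derives results on complexity and log-concavity. Section 3 counts integer points in this dissection. Section 4 proves that every $\gamma_j$ is nonincreasing as relations are added. Section 5 solves the Realization Problem using a second subdivision of $C_P$.

## 2 Value Functions and the Volume

Number the elements $V=\{1,\dots,n\}$ so that $u<_Pv$ implies $u<v$. A *predecessor* of $v$ is any $u<_Pv$. For a chain $c=(c_1<_P\dots<_Pc_\ell)$, put $\alpha^c\cdot x=x_{c_1}-x_{c_2}+x_{c_3}-\cdots$. The chain is *odd* or *even* according to $\ell$, and the empty chain is even. By [17, Theorem 8],
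$$C_P=\{x\in\mathbb R^V: x\ge0,\ \ \alpha^c\cdot x\le1\text{ for all odd chains }c\}.\tag{1}$$

For $x\ge0$, let $F(v)$ and $G(v)$ be the maxima of $\alpha^c\cdot x$ over the odd and the even chains, respectively, whose elements are all $\le_Pv$. Thus $x\in kC_P$ if and only if $F\le k$. For a nonnegative function $H$ on $V$, write $H^-(v)=\max_{u<_Pv}H(u)$. Empty maxima are $0$ throughout. The DP recursions of [17, Section 4] then read
$$F(v)=\max\{F^-(v),\,G^-(v)+x_v\},\qquad G(v)=\max\{G^-(v),\,F^-(v)-x_v\}.\tag{2}$$

Call a pair $(F,G)$ of order-preserving functions *tight* if $0\le G\le F$ and, for every $v$, either $F(v)=F^-(v)$ or $G(v)=G^-(v)$. The last condition, that the increments of $F$ and $G$ have disjoint supports, also underlies the transfer map of [5]. The identity $x=F-G$ below is from [17, Lemma 7].

**Lemma 1.** *The map $x\mapsto(F,G)$ is a bijection from $\mathbb R^V_{\ge0}$ onto the tight pairs, with inverse $x=F-G$.*

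*Proof.* By (2), $F$ and $G$ are nonnegative and order-preserving. If $x_v\ge F^-(v)-G^-(v)$, then $G(v)=G^-(v)$ and $F(v)=G^-(v)+x_v$. Otherwise $F(v)=F^-(v)$ and $G(v)=F^-(v)-x_v$. So the pair is tight and $F-G=x$.

Conversely, take a tight pair and put $x=F-G$. Then $F(v)\ge F^-(v)$ and $F(v)=G(v)+x_v\ge G^-(v)+x_v$, with equality in at least one. This is the first recursion in (2). Subtracting $x_v$ gives the second. $\square$

It is convenient to reverse all orderings. Let $\mathrm{Av}(P)$ be the set of orderings $\pi=\pi_1\cdots\pi_n$ of $V$ in which no chain $u<_Pv<_Pw$ appears in the order $w,v,u$. Then $|\mathrm{Av}(P)|=a(P)$.

An element is *early* in $\pi$ if it is listed before one of its predecessors, and *ready* otherwise; this is its *type*. (Up to reversal, ready elements are the left-to-right minimal elements of [12].) Thus $\pi\in\mathrm{Av}(P)$ if and only if every element is listed after all its early predecessors.

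Fix $\pi\in\mathrm{Av}(P)$. For ready $v$, let $g(v)$ be its last-listed early predecessor, or $0$ if there is none. For early $v$, let $f(v)$ be its last-listed predecessor. The element $f(v)$ is ready, since its own predecessors are predecessors of $v$. With the convention $z_0=0$, define a linear map $x=\Phi_\pi(z)$ by
$$x_v=\begin{cases}z_v-z_{g(v)}&\text{if $v$ is ready,}\\ z_{f(v)}-z_v&\text{if $v$ is early.}\end{cases}\tag{3}$$
Its matrix is integral and triangular with diagonal entries $\pm1$. Let $\Delta_\pi=\{z:0\le z_{\pi_1}\le\dots\le z_{\pi_n}\le1\}$.

**Lemma 2.** *The simplices $\Phi_\pi(\Delta_\pi)$, $\pi\in\mathrm{Av}(P)$, have disjoint interiors, and their union is $C_P$. For $z\in\Delta_\pi$, the value functions of $\Phi_\pi(z)$ are*
$$F(v)=\max\{z_u:u\le_Pv\},\qquad G(v)=\max\{z_u:u\le_Pv,\ u\text{ early}\}.\tag{4}$$

*Proof.* Given $z\in\Delta_\pi$, define $F$ and $G$ by (4). They are order-preserving and $0\le G\le F\le1$. If $v$ is ready, then $F(v)=z_v$ and $G(v)=G^-(v)=z_{g(v)}$. If $v$ is early, then $F(v)=F^-(v)=z_{f(v)}$, and $G(v)=z_v$ because $v$ follows its early predecessors. So $(F,G)$ is tight and $F-G=\Phi_\pi(z)$. By Lemma 1 these are the value functions of $\Phi_\pi(z)$, which therefore lies in $C_P$.

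Given any tight pair, call $v$ *high* if $F(v)>F^-(v)$, and consider the rule
$$z_v=F(v)\ \text{ if $v$ is high},\qquad z_v=G(v)\ \text{ otherwise}.\tag{5}$$
For $z$ in the interior of $\Delta_\pi$, the high elements are exactly the ready ones. So (5) recovers $z$, and hence $\pi$, from the point $\Phi_\pi(z)$. This shows that the interiors are disjoint.

The union of the simplices is closed, so it remains to cover each $x\in C_P$ with positive coordinates. Define $z$ by (5), and note that $G\le z\le F$. Let $\pi$ list $V$ by increasing $z$, with ties broken by increasing number.

- If $v$ is high, then $z_v>F(u)\ge z_u$ for every predecessor $u$. So $v$ is ready.
- If $v$ is not high, let $u$ be minimal among the elements $u\le_Pv$ with $F(u)=F(v)$. Since $F(v)\ge x_v>0$, this $u$ is high, and $z_u=F(v)>G(v)=z_v$. So $v$ is early.

If $u$ is an early predecessor of $v$, then $z_u=G(u)\le G(v)\le z_v$ and $u<v$, so $u$ is listed first. Hence $\pi\in\mathrm{Av}(P)$ and $z\in\Delta_\pi$. Moreover, $F(v)=\max\{F^-(v),z_v\}$ for all $v$, while $G(v)=G^-(v)$ for ready $v$ and $G(v)=z_v\ge G^-(v)$ for early $v$. Induction on $v$ gives (4), and so $x=F-G=\Phi_\pi(z)$. $\square$

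Each simplex in Lemma 2 has volume $1/n!$, which answers the Volume question.

**Theorem 3.** *For every poset $P$ with $n\ge1$ elements, $n!\operatorname{vol}(C_P)=a(P)$.*

In the space of the variables $z$, the union of the $\Delta_\pi$ is in general not convex. Lemma 2 rearranges it into a convex body, to which standard tools apply. Part *(iii)* below follows Stanley's argument for linear extensions [19].

**Corollary 4.**

*(i) Computing $a(P)$ is #P-complete under Turing reductions, even for posets with no four-element chain. Hence computing $\operatorname{vol}(C_P)$ is #P-hard.*

*(ii) There is a fully polynomial randomized approximation scheme for $a(P)$.*

*(iii) Let $v$ be a minimal or maximal element of $P$, and let $N_i=|\{\pi\in\mathrm{Av}(P):\pi_i=v\}|$. Then $N_i^2\ge N_{i-1}N_{i+1}$ for $1<i<n$.*

*Proof.* *(i)* Membership in #P is clear. Form $P_m$ by placing $m$ pairwise incomparable new elements above all of $P$. An ordering lies in $\mathrm{Av}(P_m)$ if and only if its restriction $\pi$ to $V$ lies in $\mathrm{Av}(P)$ and the new elements follow all early elements of $\pi$. Let $s(\pi)\in\{1,\dots,n+1\}$ be the number of slots of $\pi$ in which a new element may be inserted. Then
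$$a(P_m)=\sum_{\pi\in\mathrm{Av}(P)}s(\pi)\,(s(\pi)+1)\cdots(s(\pi)+m-1).$$
The rising factorials of orders $0,\dots,n$ span the polynomials of degree at most $n$. So from $a(P_0),\dots,a(P_n)$ we can compute, in polynomial time, the number of $\pi$ with $s(\pi)=n+1$. These $\pi$ are the linear extensions of $P$. Counting linear extensions is #P-complete for posets with no three-element chain [6].

*(ii)* The polytope $C_P$ contains the standard simplex and lies in the unit cube, and (2) tests membership in polynomial time. The algorithm of Dyer, Frieze and Kannan [7] therefore approximates its volume. Apply Theorem 3.

*(iii)* By duality we may assume that $v$ is minimal. Then $x_v=z_v$ in (3) for every $\pi$. By Lemma 2, the section of $C_P$ at $x_v=\lambda\in(0,1)$ has volume
$$\sum_iN_i\,\frac{\lambda^{i-1}(1-\lambda)^{n-i}}{(i-1)!\,(n-i)!}.$$
This section is also $\lambda K_1+(1-\lambda)K_0$, where $K_1$ and $K_0$ are the faces $x_v=1$ and $x_v=0$, which together contain all vertices. Hence $N_i/(n-1)!$ is the mixed volume of $i-1$ copies of $K_1$ and $n-i$ copies of $K_0$. The Alexandrov–Fenchel inequality gives the claim. $\square$

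*Remark.* The restriction on $v$ in *(iii)* is needed. The middle element of a three-element chain has $(N_1,N_2,N_3)=(2,1,2)$.

## 3 Counting Integer Points

For $\pi\in\mathrm{Av}(P)$, put $\pi_0=0$ and regard it as early. An index $i\in\{1,\dots,n-1\}$ is

- a *turn* if $\pi_i$ is ready and $\pi_{i+1}$ is early;
- a *peak* if $\pi_{i-1},\pi_i,\pi_{i+1}$ all have the same type and $\pi_{i-1}<\pi_i>\pi_{i+1}$ as integers.

Let $\tau(\pi)$ be the total number of turns and peaks.

We move the integer points off the boundaries of the simplices, as in half-open decompositions [13], and then average over $2^n$ such perturbations. The way in which peaks emerge from an average over signs comes from Stembridge's enriched $P$-partitions [21]. Ohsugi and Tsuchiya [15] use a related average for locally anti-blocking polytopes.

**Theorem 5.** *For every poset $P$ with $n\ge1$ elements,*
$$h^*_P(t)=\sum_{\pi\in\mathrm{Av}(P)}t^{\tau(\pi)}\Big(\frac{1+t}{2}\Big)^{n-1-2\tau(\pi)},$$
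*where all exponents are nonnegative. Thus $h_P^*$ is $\gamma$-positive, with*
$$\gamma_j(P)=2^{2j+1-n}\,\big|\{\pi\in\mathrm{Av}(P):\tau(\pi)=j\}\big|.$$

*Proof.* Choose signs $\varepsilon\in\{\pm1\}^V$ and a small $\delta>0$, and let $\xi_v=\varepsilon_v\delta^{\,n+1-v}$. To each $x\in\mathbb Z^V$ associate $y=x+\frac12\mathbf 1+\xi$, where $\mathbf 1=\chi^V$. Every odd chain has $\alpha^c\cdot\mathbf 1=1$. So by (1), as soon as $\|\xi\|_1<\frac12$,
$$x\in kC_P\iff y\in(k+1)C_P .$$

Fix $\pi\in\mathrm{Av}(P)$, with set $R$ of ready elements. By (3), $\Phi_\pi(\chi^R)=\mathbf 1$. Hence $z=\Phi_\pi^{-1}(y)$ ranges over the coset $\mathbb Z^V+\frac12\chi^R+\zeta$, where $\zeta=\Phi_\pi^{-1}(\xi)$. By triangularity,
$$\zeta_v=\eta_v\,\delta^{\,n+1-v}\,(1+O(\delta)),$$
where $\eta_v=\varepsilon_v$ for ready $v$ and $\eta_v=-\varepsilon_v$ for early $v$.

Append a formal early element $\pi_{n+1}$ with $z_{\pi_{n+1}}=k+1$. Consider the *gaps* $d_i=z_{\pi_{i+1}}-z_{\pi_i}$ for $0\le i\le n$. The fractional part $\theta_i$ of $d_i$ does not depend on $x$ or $k$. There are two kinds of gaps.

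1. A gap is *mixed* if its two ends have different types. Then $\theta_i\to\frac12$ as $\delta\to0$. The last gap is mixed, because $\pi_n$ is ready.
2. Otherwise the gap is *owned* by its end with the larger number, say $v\in V$, and $\zeta_v$ dominates the perturbation of the other end. If $v=\pi_{i+1}$, then $\theta_i\to0$ for $\eta_v=+1$ and $\theta_i\to1$ for $\eta_v=-1$. If $v=\pi_i$, these limits are exchanged.

In both cases $0<\theta_i<1$ for small $\delta$. So no point $y$ lies on the boundary of a dilated simplex $(k+1)\Phi_\pi(\Delta_\pi)$. By Lemma 2, each $y\in(k+1)C_P$ lies in exactly one of them.

The pairs $(k,z)$, with $z$ in the coset and in $(k+1)\Delta_\pi$, correspond bijectively to the choices $d_i\in\theta_i+\mathbb Z_{\ge0}$, $0\le i\le n$, where $k+1=\sum_id_i$. Therefore, for $0<t<1$,
$$\sum_{k\ge0}L_P(k)\,t^{k+1}=\sum_{\pi\in\mathrm{Av}(P)}\ \prod_{i=0}^n\frac{t^{\theta_i}}{1-t}.\tag{6}$$

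Let $\delta\to0$ and average over $\varepsilon$. For each fixed $\pi$ the signs $\eta_v$ are independent and uniform. Suppose that $\pi$ has $r$ turns and $p$ peaks.

- The sequence $\pi_0,\dots,\pi_{n+1}$ begins and ends with an early element, so it has $2r+2$ mixed gaps. Together they contribute $t^{r+1}$.
- The elements owning two gaps are those at the peaks. The two limits are $0$ and $1$ in some order, so each peak contributes $t$.
- The remaining $n-1-2(r+p)$ gaps have distinct owners, and each contributes $(1+t)/2$ on average.

The average of $\prod_it^{\theta_i}$ is thus $t^{\tau(\pi)+1}\big((1+t)/2\big)^{n-1-2\tau(\pi)}$. Dividing (6) by $t$ completes the proof. $\square$

This solves the Counting Problem. For an antichain all elements are ready, and Theorem 5 is the classical expansion of the Eulerian polynomial by peaks. For the diamond $1<_P2,3<_P4$ we have $a(P)=18$, with eight permutations having $\tau=0$ and ten having $\tau=1$. Hence $h^*_P(t)=(1+t)^3+5t(1+t)$.

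## 4 Adding Precedence Constraints

Adding a relation to $P$ removes permutations from $\mathrm{Av}(P)$, but it may also change $\tau$ on those that remain. So Theorem 5 does not directly compare $\gamma$-coefficients, and we need a weighted version of it.

For an *ideal* (down-closed set) $I$ and $x\ge0$, let $G_I(x)=\max_{v\in I}G(v)$. This is the maximum of $\alpha^c\cdot x$ over the even chains in $I$.

**Lemma 6.** *If $J\subseteq I$ are ideals of $P$, then there are $b_j\ge0$ such that*
$$\sum_{k\ge0}t^k\sum_{x\in kC_P\cap\mathbb Z^V}\big(G_I(x)-G_J(x)\big)=\frac{\sum_{0\le j\le n/2}b_j\,t^j(1+t)^{n-2j}}{(1-t)^{n+2}}.$$

*Proof.* Keep the notation of the preceding proof, and let $\psi=G_I-G_J$. Even chains have $\alpha^c\cdot\mathbf 1=0$, so $\psi(y)=\psi(x)+O(\delta)$ uniformly in $x$. We may therefore sum $\psi(y)$ and let $\delta\to0$.

By (4), on $(k+1)\Phi_\pi(\Delta_\pi)$ we have $G_I=z_u$, where $u$ is the last-listed early element of $I$, or $0$ if there is none. The same holds for $J$. Hence $\psi$ is a sum of gaps $d_i$, over a set of indices that depends only on $\pi$, $I$ and $J$.

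It suffices to treat one such gap. Weighting by $d_i$ replaces the $i$th factor in (6) by
$$\sum_{d\in\theta_i+\mathbb Z_{\ge0}}d\,t^d=\frac{t^{\theta_i}\big(\theta_i+(1-\theta_i)t\big)}{(1-t)^2}.$$
The numerator tends to $t$ if $\theta_i\to0$ or $\theta_i\to1$, and to $t^{1/2}(1+t)/2$ if $\theta_i\to\frac12$. After averaging, the numerator changes as follows.

- If gap $i$ is mixed, it is multiplied by $(1+t)/2$.
- If gap $i$ is owned by a peak, the factor $t$ of that peak becomes $(t^2+t)/2$.
- Otherwise, one factor $(1+t)/2$ becomes $t$.

Dividing by $t$, we obtain in each case a positive multiple of $t^j(1+t)^{n-2j}$, with $j=\tau(\pi)$ or $j=\tau(\pi)+1$, and $2j\le n$. $\square$

**Theorem 7.** *Let $P$ and $Q$ be partial orders on $V$ such that $u\le_Pv$ implies $u\le_Qv$. Then $\gamma_j(Q)\le\gamma_j(P)$ for all $j$.*

*Proof.* If $Q\ne P$, some cover relation $p<_Qq$ is not a relation of $P$. Deleting it from $Q$ leaves a partial order containing $P$. By induction we may assume that this order is $P$. The chains of $Q$ that are not chains of $P$ are then those containing both $p$ and $q$, necessarily consecutively.

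Fix $k$, and consider the integer points of $kC_P$. Let $X_q$ (resp., $X_p$) be the set of those that violate an inequality $\alpha^c\cdot x\le k$ of $kC_Q$ in which $x_q$ (resp., $x_p$) has coefficient $+1$. By (1),
$$L_P(k)-L_Q(k)=|X_p\cup X_q|.$$

These two sets are disjoint. Otherwise some $x\in kC_P$ violates the inequalities of two odd chains $c$ and $c'$ of $Q$, which contain the terms $-x_p+x_q$ and $x_p-x_q$ respectively. Removing $p$ and $q$ from both gives odd chains $\bar c$ and $\bar c'$ of $P$ with $\alpha^{\bar c}+\alpha^{\bar c'}=\alpha^c+\alpha^{c'}$. Then $2k<(\alpha^{\bar c}+\alpha^{\bar c'})\cdot x\le2k$, a contradiction.

To count $X_q$, let $P'$ be the order that both $P$ and $Q$ induce on $V\setminus\{q\}$. If $S$ is convex in $P'$, then the set of elements lying weakly between two elements of $S$ in $Q$ is convex in $Q$, and it equals $S$ or $S\cup\{q\}$. So deleting the coordinate $x_q$ maps $kC_Q$ onto $kC_{P'}$. By (1), it also maps $kC_P$ into $kC_{P'}$.

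Let $J$ and $I=J\cup\{p\}$ be the sets of predecessors of $q$ in $P$ and $Q$. Both are ideals of $P'$. Fix an integer point $x'\in kC_{P'}$, and let $\beta$ be the maximum of $-\alpha^c\cdot x'$ over the even chains strictly above $q$. These chains are the same in $P$ and $Q$.

The fibers of $kC_Q$ and $kC_P$ over $x'$ are nonempty intervals, the first contained in the second. By (1), their upper ends are the integers
$$k-\beta-G_I(x')\qquad\text{and}\qquad k-\beta-G_J(x').$$
The points of $X_q$ over $x'$ are the integers exceeding the first of these and not the second. Hence
$$|X_q|=\sum_{x'\in kC_{P'}\cap\mathbb Z^{V\setminus\{q\}}}\big(G_I(x')-G_J(x')\big).$$

By Lemma 6 for the $(n-1)$-element poset $P'$, the series $(1-t)^{n+1}\sum_k|X_q|\,t^k$ is a nonnegative combination of the polynomials $t^j(1+t)^{n-1-2j}$. Reversing both orders preserves $C_P$ and $C_Q$ and exchanges the roles of $p$ and $q$, so the same holds for $X_p$. The sum of the two series is $h^*_P-h^*_Q$. $\square$

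This settles the Comparison Problem.

## 5 A Simple Polytope with Convex Subsets as Facets

For a convex subset $S$, let $U_S$ be the filter generated by $S$, and let $W_S=U_S\setminus S$. Convexity makes $W_S$ a filter. Conversely, any pair of filters $U\supseteq W$ *represents* a convex subset $S=U\setminus W$ [17, Lemma 1]. In that case $U\supseteq U_S$, with equality only if $(U,W)=(U_S,W_S)$.

Call two convex subsets $S$ and $T$ *compatible* if the following conditions hold, both as written and with $S$ and $T$ exchanged:

(a) no element is minimal in both $U_S$ and $W_T$;

(b) $U_S$ and $U_T$ are comparable under inclusion, and so are $W_S$ and $W_T$;

(c) it is not the case that $U_S\supsetneq U_T\supseteq W_S\supsetneq W_T$.

Every convex subset is compatible with itself, with $\emptyset$ and with $V$. Condition (c) is modeled on the noncrossing condition that Gelfand, Graev and Postnikov [10] used in the case of a chain. The exchange argument below follows the usual pattern for quadratic Gröbner bases [22].

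A *decomposition* of an integer point $x\in kC_P$ is a multiset of $k$ convex subsets whose characteristic vectors sum to $x$.

**Lemma 8.** *There are real weights $\omega(S)$ on the convex subsets with the following property. Every integer point of $kC_P$ has exactly one decomposition into pairwise compatible sets, and this is its only decomposition of minimum total weight.*

*Proof.* Decompositions exist: take the sets $\{v:G(v)<l\le F(v)\}$ for $l=1,\dots,k$.

Give a pair of filters $U\supseteq W$ the vector weight
$$\big(|U|,\ -|U|^2-|W|^2,\ |U|\,|W|\big),$$
ordered lexicographically, and give $S$ the weight of $(U_S,W_S)$. No pair representing $S$ has smaller weight. If $S$ and $T$ are incompatible, replace their two pairs as follows, after exchanging $S$ and $T$ if necessary.

- If (a) fails at $v$, use $(U_S\setminus\{v\},W_S)$ and $(U_T,W_T\setminus\{v\})$. The first component of the total weight decreases.
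- If (b) fails, use $(U_S\cup U_T,W_S\cup W_T)$ and $(U_S\cap U_T,W_S\cap W_T)$. The first component is unchanged and the second decreases.
- If (c) fails, use $(U_S,W_T)$ and $(U_T,W_S)$. The first two components are unchanged and the third decreases.

In each case the new pairs represent convex sets $S',T'$ with $\chi^{S'}+\chi^{T'}=\chi^S+\chi^T$ and smaller total weight. There are finitely many such comparisons, so they are all preserved when $\omega$ is the inner product of the vector weight with $(M^2,M,1)$ for large $M$. Thus every decomposition of minimum weight is pairwise compatible.

It remains to prove that a pairwise compatible decomposition $S_1,\dots,S_k$ of $x$ is unique. Put $F'=\sum_i\chi^{U_{S_i}}$ and $G'=\sum_i\chi^{W_{S_i}}$. By (b), the $U_{S_i}$ are the level sets $\{F'\ge l\}$, $1\le l\le k$, and the $W_{S_i}$ are those of $G'$. If $F'(v)>(F')^-(v)$, then $v$ is minimal in some $U_{S_i}$, and similarly for $G'$. By (a), the pair $(F',G')$ is therefore tight. By Lemma 1 it is determined by $x$, and so are the two multisets of filters.

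Their pairing is determined too. Let $W$ be the largest $W_{S_i}$, and let $U$ be the smallest $U_{S_i}$ containing $W$. If $(U,W)$ were not one of the pairs, there would be pairs $(U',W)$ and $(U,W')$ with $U'\supsetneq U\supseteq W\supsetneq W'$, contrary to (c). Remove the pair $(U,W)$ and repeat. $\square$

To pass from a triangulation to a polytope we take the link of a special simplex, as in [1, 3].

**Theorem 9.** *Let $P$ be a poset with $n\ge2$ elements.*

*(i) The pairwise compatible families of convex subsets are the simplices of a regular unimodular triangulation of $C_P$.*

*(ii) There is a flag simple polytope $A_P$ of dimension $n-1$ whose facets correspond to the convex subsets other than $\emptyset$ and $V$. A family of facets has a common point if and only if the corresponding sets are pairwise compatible.*

*(iii) The $h$-polynomial of $A_P$ is $h_P^*$. In particular, $A_P$ has $a(P)$ vertices.*

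*Proof.* *(i)* For a rational point $y\in C_P$, minimize $\sum_S\omega(S)\lambda_S$ over all expressions of $y$ as a convex combination $\sum_S\lambda_S\chi^S$. Clear denominators and apply Lemma 8. This shows that there is exactly one rational optimal solution, and that it is the only rational solution with pairwise compatible support. The optimal set is a rational polytope, so it consists of this single point.

Hence the regular subdivision induced by $\omega$ is a triangulation whose simplices are the pairwise compatible families. By Lemma 8, an integer point in the $k$th dilate of a simplex is a sum of $k$ vertices of that simplex. So the simplices are unimodular.

*(ii)* Since $\emptyset$ and $V$ are compatible with every convex subset, the triangulation is the join of the edge $e=[0,\mathbf 1]$ with its link $\Sigma$. The faces of $\Sigma$ are the pairwise compatible families of nonempty proper convex subsets.

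The midpoint of $e$ satisfies all inequalities in (1) strictly, so it is interior to $C_P$. Consider the $(n+1)$-dimensional polyhedron of points on or above the triangulation lifted by $\omega$. All its proper faces that contain the lifted edge $e$ are lifted simplices. Its face figure at this edge is therefore a simplicial $(n-1)$-polytope with boundary complex $\Sigma$. Let $A_P$ be a polar of that polytope. It is flag because the faces of $\Sigma$ are defined by a pairwise condition.

*(iii)* The $h^*$-polynomial of a lattice polytope is the $h$-polynomial of any unimodular triangulation [18], and joining with an edge does not change an $h$-polynomial. So $h^*_P$ is the $h$-polynomial of $\Sigma$, and hence of $A_P$. Its value at $1$ is the number of vertices of $A_P$, and it equals $a(P)$ by Theorem 5. $\square$

If $P$ is an antichain, then $U_S=S$ and $W_S=\emptyset$. Compatible means nested, so $A_P$ is combinatorially the permutohedron. If $P$ is a chain, two intervals are compatible exactly when they are nested, or disjoint and not adjacent. So $A_P$ is combinatorially the associahedron. The $\gamma$-vectors of both polytopes are recorded in [16]. Every poset contains the antichain order and is contained in a linear order, so Theorems 7 and 9 give the following sharp bounds.

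**Corollary 10.** *For every poset $P$ with $n\ge2$ elements and every $j\ge0$,*
$$\frac1{j+1}\binom{2j}{j}\binom{n-1}{2j}\ \le\ \gamma_j(A_P)\ \le\ \gamma_j(\Pi_n),$$
*where $\Pi_n$ is the permutohedron of dimension $n-1$. The lower bound is attained by the chain and the upper bound by the antichain.*

In particular, the polytopes $A_P$ satisfy the inequalities $\gamma_j\ge0$ that Gal [8] conjectured for flag spheres.

To conclude, Theorem 3 answers the *Volume* question, and Theorems 5, 7 and 9 solve the *Counting*, *Comparison* and *Realization* Problems. All four rest on Lemma 1, which uses the DP value functions of [17] as coordinates on $C_P$. Volume is a standard way to compare an integer hull with its relaxations [14], and Theorem 3 supplies the exact value for the hull. We do not know whether $h_P^*$ always has only real roots.
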